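# Sample Complexity of Deterministic Policies for MDPs with Peak and Average Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A peak constraint forbids any violation, while an average constraint allows an expected violation $\xi$. This paper determines how many episodes are needed to learn an $\epsilon$-optimal, $\epsilon$-feasible *deterministic* policy throughout the range between the two. For an unknown episodic Markov Decision Process with $S$ states and $A$ actions, the answer is
$$\frac{SA}{\epsilon^2}\,\min\Big\{S,\;1+\frac{\xi}{\epsilon}\Big\},$$
up to logarithms and powers of the horizon. Randomized policies need only $SA/\epsilon^2$ episodes. Thus determinism is free under peak constraints, whereas a fixed positive budget slows the convergence rate in large state spaces from $K^{-1/2}$ to $K^{-1/3}$ after $K$ episodes. The lower bound holds even when a deterministic policy is optimal among all policies. We also prove that $SA\min\{S,1/\epsilon\}/\epsilon^2$ episodes suffice for any number of constraints, with only polylogarithmic dependence on that number.

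## 1. Introduction

Controllers operate under limits, such as the power rating of a transmitter or the deadline of a job. When the dynamics are unknown, such a task becomes a Reinforcement Learning (RL) problem in a Constrained Markov Decision Process (CMDP) (Altman, 1999). The usual algorithms return a random mixture of policies. This can be unsuitable for deployment, because the mixture may meet a constraint that one of its components violates badly.

Bai, Aggarwal and Gattami (2020) studied the peak-constrained problem (PCMDP), whose constraints must hold with probability one at every epoch. This problem has a deterministic optimal policy. Yet their $\epsilon^{-2}$ guarantee is stated for a mixture, and their bound for deterministic policies is slower. They conjectured that deterministic policies cannot attain the optimal rate. Their analysis passes through a relaxation that tolerates an expected violation $\xi$. We show that this tolerance decides the question.

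**Contributions:** Let $\Gamma=\min\{S,1+\xi/\epsilon\}$. The following statements omit logarithms and powers of the horizon $H$.

1. A deterministic Markov policy can be learned from $SA\Gamma/\epsilon^2$ episodes, without a simulator or a Slater condition (Theorem 1).
2. For every $\xi\in[0,1/2]$, this many episodes are necessary once $H\ge\lceil\log_AS\rceil+2$. This remains true with a simulator, with history-dependent outputs, and when randomization cannot improve the optimal value (Theorem 2).
3. For any number of constraints and any budgets, $SA\min\{S,1/\epsilon\}/\epsilon^2$ episodes suffice (Theorem 3). By Theorem 2, this is the minimax sample complexity of deterministic policies in tabular CMDPs.

Read as a statement about the sample complexity of arbitrary learners, the conjecture is therefore false for exact peak constraints. It becomes true for relaxed constraints when $S$ and $\xi/\epsilon$ are large.

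## 2. Related Work

**Peak Constraints:** Constraints imposed at every step are also studied by Castellano et al. (2021), Xiong et al. (2023) and Wei et al. (2024). An exact peak constraint only restricts the available actions, so dynamic programming still applies. A positive budget couples the decisions at different states. Our results concern mainly this coupled regime.

**Sample Complexity of CMDPs:** With a randomized output and an allowed violation $\epsilon$, one constraint costs no more samples than unconstrained learning. Vaswani et al. (2022) prove this with a simulator, and Liu et al. (2025) prove it in the episodic setting. Both use Lagrangian duality, which has a gap over deterministic policies.

**Deterministic Policies:** Finding the best deterministic policy of a known CMDP is NP-hard (Feinberg, 2000). McMahan (2024) gives an approximation scheme using history-dependent policies. For an unknown model, one can estimate the values of all policies simultaneously, at a leading cost of $S^2A/\epsilon^2$ (Jin et al., 2020).

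The closest work is that of Lu and Yi (2026) on chance constraints with a simulator. They obtain a bound of order $d_0SA/\epsilon^2$ when every transition has at most $d_0$ successors. Their lower bound does not grow with $d_0$. In our setting, Theorem 1 improves the general $S^2A/\epsilon^2$ bound whenever $1+\xi/\epsilon\ll S$, and Theorem 2 shows that it cannot be improved otherwise.

**Exploration for Many Rewards:** Our supporting lemmas adapt known ideas. Zero-reward Q-learning comes from Zhang et al. (2020), building on Jin et al. (2018). Bonuses of order $1/n$ appear in Ménard et al. (2021). Wang (2026) uses chaining to obtain logarithmic dependence on the number of objectives with a simulator. Miryoosefi and Jin (2022) combine reward-free exploration with a no-regret dual player.

**Rounding and Testing:** Removing randomization on states of small probability goes back to Dvoretzky et al. (1951). Our lower bound uses the paired distributions of Paninski (2008) and the moment matching of Lepski et al. (1999) and Cai and Low (2011). Its tree of arms is standard (Domingues et al., 2021).

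## 3. Problem Formulation and Assumptions

Consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, kernels $P_h$ and initial state $s_1$. We call $(h,s)$ a *node* and $(h,s,a)$ a *triple*. For a policy $\pi$, let $d_h^\pi(s,a)$ and $d_h^\pi(s)$ be its visitation probabilities.

For a function $g$ on triples, $V^\pi_{h,g}$ and $Q^\pi_{h,g}$ are the value functions with reward $g$. We write $V^\pi_g=V^\pi_{1,g}(s_1)=\langle g,d^\pi\rangle$. Let $\Pi$ be the set of deterministic Markov policies.

**Assumption 1.** The reward $r$ and the costs $c_1,\dots,c_J$ map triples to $[0,1]$. They and $P$ are unknown. Their values are observed at visited triples.

Given budgets $\xi_j\in[0,H]$, the problem is
$$\textbf{Deterministic CMDP:}\qquad \mathrm{OPT}=\max_{\pi\in\Pi}V^\pi_r\quad\text{s.t.}\quad V^\pi_{c_j}\le\xi_j\quad\forall j\in[J].$$
We call the case $J=1$, with cost $c$ and budget $\xi$, the **Budgeted PCMDP**.

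**Assumption 2 (Feasibility).** Some policy in $\Pi$ is feasible. We fix an optimal one, $\pi^*$.

**Remark 1.** Given peak constraints $f_i\ge0$ with $|f_i|\le1$, $i\in[I]$, put $f_i^-=\min\{f_i,0\}$. The Original PCMDP of Bai et al. is the case $c=\frac1I\sum_i|f_i^-|$ and $\xi=0$. Their Approximated PCMDP has $J=HI$ costs, one for each epoch and constraint, each with budget $\xi$.

**Definition 1.** A learner is $(\epsilon,p)$-PAC if, with probability at least $1-p$, it returns a deterministic policy $\pi$ with $V^\pi_r\ge\mathrm{OPT}-\epsilon$ and $V^\pi_{c_j}\le\xi_j+\epsilon$ for all $j$.

The algorithms use a working accuracy $\gamma\in(0,1)$. Put $\ell=\log(8HSAJ/(\gamma p))$ and $\iota=C_1\ell$, where $C_1$ is a large absolute constant. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $x\le(H\ell)^Cy$ for an absolute constant $C$.

"With high probability" (w.h.p.) means with failure probability at most $e^{-C\ell}$, where $C$ can be made as large as needed by increasing $C_1$. We use $O(\ell)$ such events, so they hold together with probability at least $1-p$.

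## 4. Proposed Algorithm

An *assignment* $\sigma$ prescribes actions on a set of nodes. Let $V^{*\sigma}_{h,g}$ be the optimal value function among policies that follow $\sigma$. It is computed by backward induction, always with a fixed rule for breaking ties. Hats denote quantities in an empirical model. The algorithm has four subroutines.

**Explore.** Initialize $Q_h=V_h=H-h+1$ and $V_{H+1}=0$. For $K_0=\lceil SA/\gamma^2\rceil$ episodes, act greedily with respect to $Q$. On the $t$-th visit to $(h,s,a)$, with next state $s'$, put $\omega_t=(H+1)/(H+t)$ and update
$$Q_h(s,a)\leftarrow(1-\omega_t)Q_h(s,a)+\omega_t\Big[\big(1+\tfrac1H\big)V_{h+1}(s')+\tfrac{5H^3\iota}{t}\Big],$$
$$V_h(s)\leftarrow\min\{V_h(s),\max_{a'}Q_h(s,a')\}.$$
Let $\pi^1,\dots,\pi^{K_0}$ be the policies played.

**Model$(L)$, for $L\ge1$.** Separately for each $h$, replay every $\pi^k$ for $R=\lceil8H^2\iota L\rceil$ fresh episodes and keep only the transition at epoch $h$. Let $n_h(s,a)$ be the counts and $\hat P_h$ the empirical kernel, taken to be uniform where the count is zero. This uses $\tilde O(SAL/\gamma^2)$ episodes. The data of different epochs are independent.

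**Repair$(\sigma,G,y)$.** Here $G$ is a finite family of known functions with values in $[-1,1]$, and $y(g)$ is a target for $g$. Build a fresh Model$(1+\log|G|)$. Then run Hedge (Freund and Schapire, 1997) over $G$ for $K_1=\lceil(SA+\log|G|)/\gamma^2\rceil$ episodes.

When the Hedge weights are $\lambda$, play the empirically optimal policy following $\sigma$ for the reward $g_\lambda=\sum_g\lambda_gg$. Charge each $g$ the loss $\sum_hg(h,s_h,a_h)-y(g)$. Return the visit frequencies $\tilde d$ of these $K_1$ episodes.

**Round$(\tilde d)$.** Build a fresh Model$(1)$. For $h=H,\dots,1$, the policy $\pi$ is already defined after epoch $h$. Put $q=(\hat Q^\pi_{h,r},\hat Q^\pi_{h,c})$. Find a vertex of the polytope of nonnegative arrays $z$, supported within the support of $\tilde d_h$, that satisfy
$$\sum_az(s,a)=\tilde d_h(s)\quad\forall s,\qquad\sum_{s,a}z(s,a)q(s,a)=\sum_{s,a}\tilde d_h(s,a)q(s,a).$$
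Let $\pi_h(s)$ be an action with $z(s,a)>0$, or any action if there is none.

**Algorithm 1: Select, Repair and Round**

1. Run Explore. Set $\kappa=1+\xi/\gamma$ and build Model$(\kappa)$.
2. For $t\ge1$, let $M_t=\max\{\hat V^\pi_r:\pi\in\Pi,\ \hat V^\pi_c\le\xi+t\tau\}$ and $\delta_t=M_t-M_1+\tau$. The tolerance $\tau=\tilde O(\gamma)$ is fixed in (2) below.
3. Take the least $t$ with $\delta_{t+1}\le2\delta_t$. Let $\hat\pi$ attain $M_t$, and put $\delta=\delta_t$ and $B=\xi+t\tau$.
4. Let $U=\{(h,s):\hat d^{\hat\pi}_h(s)>\gamma\}$, and let $\sigma$ be the restriction of $\hat\pi$ to $U$.
5. Let $G$ consist of $r$, $-c$, and the negative indicators $-\mathbf 1_x$ of the nodes $x\notin U$. Give them the targets $M_1$, $-B$ and $-\gamma$, respectively.
6. Return Round(Repair$(\sigma,G,y)$).

Lines 2 and 3 find a budget at which a little more slack brings little more reward. The policy $\hat\pi$ may overfit, so line 4 keeps only its decisions at frequently visited nodes. Lines 5 and 6 relearn the other decisions while keeping their nodes rare, which makes rounding possible.

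## 5. PAC Analysis

We first state four supporting lemmas, proved in Appendix D. We then show that the selected assignment $\sigma$ is good in the true model. This is the main step. A union bound over assignments would cost a factor $1/\gamma$ in samples, whereas we can afford only $\kappa$.

Put $\rho=\sum_{k\le K_0}d^{\pi^k}$ and $w=1/\max\{1,\rho\}$.

**Lemma 1.** W.h.p., every policy has $V^\pi_w\lesssim\gamma^2$ and makes $\tilde O(\gamma^2)$ expected visits to triples not seen by Explore. Given this event, Model$(L)$ satisfies w.h.p. $\max_\pi\hat V^\pi_w\lesssim\gamma^2$ and
$$\min\{1,L'/n_h(s,a)\}\le(1+L'/L)\,w_h(s,a)\quad\text{for all triples and all }L'>0.\tag{1}$$

From now on we condition on the outcome of Explore. We replace rewards and costs by zero on the triples it did not see, and the algorithm uses these known functions. This changes every value by $\tilde O(\gamma^2)$ and leaves $\pi^*$ feasible. By Cauchy–Schwarz, every policy also has $V^\pi_{\sqrt w}\lesssim\gamma$.

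**Lemma 2.** In Model$(L)$, let $F_{h+1}$ be a family of functions from states to $[-2H,2H]$, determined by the data of epochs after $h$. Suppose $\log|F_{h+1}|\le L'$ with $L'\ge1$, and put $\theta=\gamma^2(1+L'/L)$. W.h.p., for all $\pi$, $h<H$ and $f\in F_{h+1}$,
$$\sum_{s,a}\hat d^\pi_h(s,a)\big|(\hat P_h-P_h)f(s,a)\big|\lesssim\Big(\theta\sum_s\hat d^\pi_{h+1}(s)|f(s)|\Big)^{1/2}+\theta .$$

Apply this to the true value functions of $\pi^*$ and sum over $h$. For a suitable $\tau=(H\ell)^C\gamma$, we obtain w.h.p.
$$\hat V^{\pi^*}_r\ge\mathrm{OPT}-\tau,\qquad\hat V^{\pi^*}_{c_j}\le\xi_j+\tau\quad\forall j.\tag{2}$$
We take $\gamma$ small enough that $\tau\le1$.

**Lemma 3.** Fix $\sigma$ and $G$ with $\log|G|\lesssim S$. In Model$(1+\log|G|)$, w.h.p. the following holds for all $g$ in the convex hull of $G$. We have $|\hat V^{*\sigma}_g-V^{*\sigma}_g|\lesssim\gamma$, and the empirically optimal policy following $\sigma$ has true value at least $V^{*\sigma}_g-\tilde O(\gamma)$.

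**Lemma 4.** Let $\sigma$ and $G$ be as in Lemma 3, and let $|y(g)|\lesssim1$. Suppose that
$$V^{*\sigma}_{g_\lambda}\ge\langle\lambda,y\rangle-\tilde O(\gamma)\quad\text{for every distribution }\lambda\text{ on }G.\tag{3}$$
Let $\bar d$ be the average true occupancy of the $K_1$ policies played by Repair. W.h.p., $\|\tilde d-\bar d\|_1\lesssim\gamma$ and $\langle g,\tilde d\rangle\ge y(g)-\tilde O(\gamma)$ for all $g\in G$.

We now analyze line 3. Since $\delta_1=\tau$ and every $\delta_t$ is at most $2H$, the selected $t$ is $O(\ell)$. Hence $B\lesssim\kappa\gamma$ and $\tau\le\delta\le2H$. Also $M_{t+1}-M_t\le\delta$, so
$$\pi\in\Pi,\quad\hat V^\pi_c\le\hat V^{\hat\pi}_c+\tau\quad\Longrightarrow\quad\hat V^\pi_r\le\hat V^{\hat\pi}_r+\delta.\tag{4}$$

Write $\|f\|_h=\sum_s\hat d^{\hat\pi}_h(s)|f(s)|$. For $\alpha>0$, put $\Lambda_\alpha=2H\alpha/\tau$. Let $\pi^\alpha$ be obtained by empirical backward induction for the reward $r-\Lambda_\alpha c$, subject to following $\hat\pi$ on the nodes with $\hat d^{\hat\pi}_h(s)>\alpha$. There are at most $H/\alpha$ such nodes. Put $v^\alpha_h=\hat V^{\pi^\alpha}_{h,r}$.

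The next lemma shows that $H/\alpha$ decisions describe the value function of $\hat\pi$ to accuracy $\tilde O(\kappa\alpha)$.

**Lemma 5.** For all $\alpha\ge\delta$ and all $h$, we have $\|v^\alpha_h-\hat V^{\hat\pi}_{h,r}\|_h\lesssim\kappa\alpha$.

*Proof.* Turn $\hat\pi$ into $\pi^\alpha$ one node at a time, in decreasing order of $h$. When $(h,s)$ is changed, earlier epochs follow $\hat\pi$ and later epochs follow $\pi^\alpha$. The empirical value of any $g$ therefore changes by
$$\hat d^{\hat\pi}_h(s)\big[\hat Q^{\pi^\alpha}_{h,g}(s,\pi^\alpha_h(s))-\hat Q^{\pi^\alpha}_{h,g}(s,\hat\pi_h(s))\big].$$
For $g=r-\Lambda_\alpha c$ this is nonnegative. For $g=r$ it is at most $H\alpha$, because nodes of probability above $\alpha$ are not changed.

Suppose the accumulated reward gain ever exceeds $\delta$. At the first such time it is at most $\delta+H\alpha\le2H\alpha$. The accumulated cost increase is then at most $2H\alpha/\Lambda_\alpha=\tau$, contradicting (4).

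Consider the moment when exactly the epochs $h,\dots,H$ have been processed. The bound on the gain gives
$$\sum_s\hat d^{\hat\pi}_h(s)\big(v^\alpha_h-\hat V^{\hat\pi}_{h,r}\big)(s)\le\delta.$$
Optimality of $\pi^\alpha$ and $c\ge0$ give the pointwise bound $v^\alpha_h-\hat V^{\hat\pi}_{h,r}\ge-\Lambda_\alpha\hat V^{\hat\pi}_{h,c}$. Since $\|\hat V^{\hat\pi}_{h,c}\|_h\le B$, the required norm is at most $\delta+2\Lambda_\alpha B\lesssim\kappa\alpha$. ∎

Finer descriptions have more bits but make smaller corrections. Lemma 2 balances these two effects.

**Lemma 6.** W.h.p., the triple $(\sigma,G,y)$ of Algorithm 1 satisfies (3).

*Proof.* For a sequence $f=(f_h)$, define
$$\mathrm{Err}(f)=\sum_{h<H}\sum_{s,a}\hat d^{\hat\pi}_h(s,a)\big|(\hat P_h-P_h)f_{h+1}(s,a)\big|.$$

*Step 1: approximating the reward value.* Let $\alpha_i=2H\,2^{-i}$, and let $i^*=O(\ell)$ be the last index with $\alpha_i\ge\delta$. Put $v=v^{\alpha_{i^*}}$. Then $v=\sum_{i\le i^*}f^i$, where $f^0=v^{\alpha_0}$ and $f^i=v^{\alpha_i}-v^{\alpha_{i-1}}$.

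The function $f^i_{h+1}$ is determined by the data after epoch $h$ and two assignments on at most $H/\alpha_i$ nodes. Ranging over all such assignments gives a family of log-size $\tilde O(1/\alpha_i)$. Apply Lemma 2 to this family for each $i$ with $\alpha_i\ge\tau$. Here
$$\theta\lesssim\gamma^2\Big(1+\frac1{\kappa\alpha_i}\Big)\lesssim\gamma.$$
For $i\le i^*$, Lemma 5 gives $\|f^i_h\|_h\lesssim\min\{1,\kappa\alpha_i\}$, so $\mathrm{Err}(f^i)\lesssim\gamma$. Summing over $i$, and using $\alpha_{i^*}<2\delta$ in Lemma 5, gives
$$\mathrm{Err}(v)\lesssim\gamma,\qquad\|v_h-\hat V^{\hat\pi}_{h,r}\|_h\lesssim\kappa\delta.\tag{5}$$

*Step 2: an error decomposition.* Fix any $\lambda$. Write $g=g_\lambda$ and $V_h=V^{*\sigma}_{h,g}$, and put $W_h=V_h-\hat V^{\hat\pi}_{h,g}$. Since $\hat\pi$ follows $\sigma$,
$$\Delta_h(s):=V_h(s)-(g_h+P_hV_{h+1})(s,\hat\pi_h(s))\ge0.$$
Along $\hat\pi$ we have $W_h=\Delta_h-(\hat P_h-P_h)V_{h+1}+\hat P_hW_{h+1}$. With $D=\sum_h\|\Delta_h\|_h$ and $E=\mathrm{Err}(V)$, it follows that
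$$W_1(s_1)\ge D-E,\qquad\|W_h\|_h\le D+E.\tag{6}$$
Moreover,
$$V_h-\lambda_rv_h=W_h+\lambda_r(\hat V^{\hat\pi}_{h,r}-v_h)+\hat V^{\hat\pi}_{h,g-\lambda_rr}.$$
The last term has norm at most $B+\gamma$. Indeed, $\hat\pi$ has empirical cost at most $B$ and visits each node outside $U$ with empirical probability at most $\gamma$. By (5) and (6),
$$\|V_h-\lambda_rv_h\|_h\lesssim D+E+\lambda_r\kappa\delta+\kappa\gamma.\tag{7}$$

*Step 3: bounding $E$.* Round each coordinate of $\lambda$ down to a multiple of $\gamma$, obtaining $\lambda'$. At most three members of $G$ are nonzero on any triple. Hence $V'_h=V^{*\sigma}_{h,g_{\lambda'}}$ is within $3H\gamma$ of $V_h$.

Put $f=V'-\lambda'_rv$. There are at most $(HS+3)^{1/\gamma}$ choices of $\lambda'$. Ranging also over $\sigma$ and over the scale and assignment defining $v$ places $f_{h+1}$ in a family of log-size $\tilde O(1/\gamma)$, determined by the data after epoch $h$.

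Lemma 2 therefore applies simultaneously to all $\lambda$, with $\theta\lesssim\gamma/\kappa$ because $\kappa\gamma\le H+1$. By (5) and (7),
$$E\le\mathrm{Err}(v)+\mathrm{Err}(f)+6H^2\gamma\lesssim\gamma+\sqrt{\gamma(D+E+\lambda_r\delta)}.$$
The arithmetic-geometric mean inequality gives $E\le\tilde O(\gamma)+\frac12(D+E+\lambda_r\delta)$. Thus $E-D\le\tilde O(\gamma)+\lambda_r\delta$, and (6) yields
$$V^{*\sigma}_g\ge\hat V^{\hat\pi}_g-\lambda_r\delta-\tilde O(\gamma).$$
Finally, $\hat V^{\hat\pi}_r-\delta=M_1-\tau$, and $\hat\pi$ meets every other target in the empirical model. This proves (3). ∎

**Lemma 7.** Suppose the conclusions of Lemma 4 hold in Algorithm 1. W.h.p., the output $\pi$ satisfies $|V^\pi_g-\langle g,\tilde d\rangle|\lesssim\gamma$ for $g\in\{r,c\}$.

*Proof.* Telescoping along trajectories of the mixture with occupancy $\bar d$ gives, for any $\pi\in\Pi$,
$$\langle g,\bar d\rangle-V^\pi_g=\sum_{h,s,a}\bar d_h(s,a)\big[Q^\pi_{h,g}(s,a)-Q^\pi_{h,g}(s,\pi_h(s))\big].\tag{8}$$
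Condition on $\tilde d$. In the model built by Round, $\hat V^\pi_{h+1,g}$ depends only on data after epoch $h$. Hoeffding's inequality and (1) give $\beta_h:=|(\hat P_h-P_h)\hat V^\pi_{h+1,g}|\lesssim\sqrt{w_h}$. By induction, $|\hat Q^\pi_{h,g}-Q^\pi_{h,g}|\le Q^\pi_{h,\beta}$.

Replacing $Q$ by $\hat Q$ in (8) creates $2H$ error terms. Each is at most the $\beta$-value of a policy that follows the mixture and then switches to $\pi$, so each is $\tilde O(\gamma)$. Replacing $\bar d$ by $\tilde d$ also costs $\tilde O(\gamma)$.

The polytope in Round has one equation for each state of positive mass and two further equations. A vertex therefore splits at most two states between actions. These states lie outside $U$, since $\tilde d$ uses a single action on $U$, and so they have mass $\tilde O(\gamma)$. Each epoch thus contributes $\tilde O(\gamma)$ to the remaining sum. ∎

These lemmas give the upper bound.

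**Theorem 1.** For all $\epsilon,p\in(0,1)$ and $\xi\in[0,H]$, the Budgeted PCMDP has an $(\epsilon,p)$-PAC learner that returns a policy in $\Pi$ after
$$K=\tilde O\Big(\frac{SA}{\epsilon^2}\min\Big\{S,1+\frac\xi\epsilon\Big\}\Big)$$
episodes. The hidden factor is polynomial in $H$ and $\log(SA/(\epsilon p))$.

The proof is in Appendix A. The next theorem shows that the dependence on $S$, $A$, $\xi$ and $\epsilon$ is optimal.

**Theorem 2.** There are absolute constants $S_0,\epsilon_0,c_*>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $H\ge\lceil\log_AS\rceil+2$, $\epsilon\le\epsilon_0$ and $\xi\in[0,1/2]$. Every $(\epsilon,1/2)$-PAC learner for the Budgeted PCMDP that uses at most $K$ episodes has
$$K\ge c_*\frac{SA\,\Gamma}{\epsilon^2\log^3(2\Gamma)},\qquad\Gamma=\min\Big\{S,1+\frac\xi\epsilon\Big\}.$$
This holds even if $r$ and $c$ are known, episodes are replaced by simulator queries, the output may depend on the history, and $\pi^*$ is promised to be optimal among all randomized policies.

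The proof is in Appendix B.

**Remark 2.** On these instances, randomized and deterministic learners have the same benchmark, and the former need only $\tilde O(SA/\epsilon^2)$ episodes (Liu et al., 2025). The factor $\Gamma$ is due entirely to the form of the output. All cost occurs at one epoch, so the lower bound also applies to the Approximated PCMDP with $I=1$.

**Remark 3.** In the range of Theorem 2, the best error after $K$ episodes is, up to the same factors,
$$\sqrt{\frac{SA}K}+\min\Big\{\Big(\frac{\xi SA}K\Big)^{1/3},\ S\sqrt{\frac AK}\Big\}.$$

The last theorem shows that additional constraints do not worsen the worst case over budgets.

**Theorem 3.** For any $J$ and any budgets, the Deterministic CMDP has an $(\epsilon,p)$-PAC learner that returns a policy in $\Pi$ after $\tilde O(SA\min\{S,1/\epsilon\}/\epsilon^2)$ episodes. The hidden factor is polynomial in $H$ and $\log(SAJ/(\epsilon p))$.

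The proof is in Appendix C.

## 6. Conclusion

Requiring a deterministic policy multiplies the sample complexity by $\min\{S,1+\xi/\epsilon\}$ under one constraint, and by $\min\{S,1/\epsilon\}$ in the worst case over all constraints. These results concern samples only. The algorithms are model-based, solve NP-hard planning problems in an empirical model, and may violate constraints while learning. The optimal power of $H$ remains open, as does the exact rate for several constraints with small budgets.

## Appendix A. Proof of Theorem 1

Algorithm 1 uses $\tilde O(SA\kappa/\gamma^2)$ episodes, since $|G|\le HS+2$. Lemma 6 verifies the hypothesis of Lemma 4. Lemmas 4 and 7, together with (2), then give
$$V^\pi_r\ge M_1-\tilde O(\gamma)\ge\mathrm{OPT}-\tilde O(\gamma),\qquad V^\pi_c\le B+\tilde O(\gamma)\le\xi+\tilde O(\gamma).$$
Choose $\gamma=\epsilon/(H\log(8HSAJ/(\epsilon p)))^C$ with $C$ a sufficiently large absolute constant. Both errors are then at most $\epsilon$. This proves the bound with the factor $1+\xi/\epsilon$. If $S$ is smaller than that factor, use the learner of Theorem 3. ∎

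## Appendix B. Proof of Theorem 2

We first suppose that $\Gamma$ exceeds a large absolute constant. Then $\epsilon/\xi\le2/\Gamma$ and $\epsilon\le1/\Gamma$.

### B.1 The Instances

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|x|$, recalled there. They give an absolute $c_0\in(0,1]$ with the following property. For every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $D$ moments such that
$$\zeta:=\mu_1-\mu_0\ge c_0/D,\qquad\text{where }\mu_i=\int|x|\,d\nu_i.$$
Set
$$D=2\lceil\log_2\Gamma\rceil,\qquad m=\Big\lfloor\frac{c_0\Gamma}{200D}\Big\rfloor,\qquad\eta=\frac{24\epsilon D}{c_0},$$
$$z=(m-1)(\mu_1-\zeta/3),\qquad b=\frac12+\frac{\eta z}{2m}.$$
Then $0\le z\le m$, and both $\eta$ and $\epsilon/\xi$ are at most $1/(8m)$.

Starting from $s_1$, the actions deterministically select one of $u=\lfloor S/8\rfloor$ leaves, all at depth $\lceil\log_Au\rceil$. This tree needs at most $2u+\lceil\log_Au\rceil+1\le S/2$ states. Each of the $n=uA$ leaf-action pairs is an *arm*.

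An arm with parameter $\theta\in[-1,1]^m$ leads to one of $2m$ shared states, with probabilities
$$P_\theta(j,\pm)=\frac{1\pm\eta\theta_j}{2m},\qquad j\in[m].$$
At these states one action *accepts*, with reward $1$ and cost $\xi/b\le1$. Every action there leads to an absorbing state. All other rewards and costs are zero. The constraint says that the acceptance probability is at most $b$, so no feasible policy, randomized or not, earns more than $b$.

Arms are drawn from one of two priors.

- **Ordinary.** Draw $\theta_1,\dots,\theta_{m-1}$ independently from $\nu_0$, conditioned on $\sum_{j<m}|\theta_j|\le z-(m-1)\zeta/3$. Set $\theta_m=0$.
- **Special.** Draw them from $\nu_1$, conditioned on $\sum_{j<m}|\theta_j|\ge z$. Choose $\theta_m\in[-1,1]$ so that $\sum_{j\le m}e_j\theta_j=z$ for some signs $e_j$.

The last choice is possible. Flipping signs one at a time moves the signed sum from $\sum_{j<m}|\theta_j|$ to its negative in steps of size at most $2$, so some signed sum is within $1$ of $z$.

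By Hoeffding's inequality, each conditioning event fails with probability at most $\exp(-2(m-1)\zeta^2/9)\le0.01$.

### B.2 A PAC Policy Must Find the Special Arm

Let exactly one arm be special. Choosing it and accepting the states $(j,e_j)$ gives reward $b$ and cost $\xi$. This deterministic policy is optimal among all policies.

Any deterministic policy, even a history-dependent one, selects one arm and a set $T$ of accepted states. If its cost is at most $\xi+\epsilon$, then
$$P_\theta(T)\le b(1+\epsilon/\xi)\le\tfrac12\big(1+\tfrac3{8m}\big).$$
Any $m+1$ states have probability at least $\frac12(1+\frac1m)(1-\eta)\ge\frac12(1+\frac3{4m})$. Hence $|T|\le m$. On an ordinary arm, the reward is therefore at most
$$\frac12+\frac\eta{2m}\sum_j|\theta_j|\le b-\frac{\eta\zeta}{12}\le b-2\epsilon.$$

### B.3 One Arm Reveals Little

Let $N=\lfloor m/(200\eta^2)\rfloor$. We claim that the laws of $N$ samples from an ordinary and a special arm, averaged over their priors, are within total variation $0.1$.

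For fixed $\theta$, replacing $\theta_m$ by zero gives a one-sample Kullback–Leibler divergence of at most $\eta^2/m$. By Pinsker's inequality, this changes the law of $N$ samples by at most $0.05$. Removing the two conditionings then costs at most $0.02$.

Now condition on the sampled indices $j$, which are uniform under both priors. The sign sequences of different indices are independent. If an index $j<m$ occurs $t$ times, its signs $x\in\{\pm1\}^t$ have density
$$\sum_{Y\subseteq[t]}\eta^{|Y|}\,\mathbb E[\theta_j^{|Y|}]\prod_{i\in Y}x_i$$
with respect to the uniform law. The terms with $|Y|\le D$ agree under the two priors. By orthogonality and Cauchy–Schwarz, the total variation for this index is at most $(\sum_{i>D}\binom ti\eta^{2i})^{1/2}$.

Since $\mathbb E\binom ti\le(N/m)^i$, Jensen's inequality bounds its expectation by $(\sum_{i>D}200^{-i})^{1/2}\le2^{-D}$. Summing over indices gives $m2^{-D}\le1/\Gamma\le0.03$, which proves the claim.

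### B.4 Counting Samples

Draw the arms independently, each with an infinite list of samples. An episode or simulator query reads at most one entry. Let $\mathbb P_0$ make all arms ordinary, and let $\mathbb P_a$ make only arm $a$ special.

Let $\mathcal E_a$ be the event that the learner's output selects $a$ or that the learner samples $a$ more than $N$ times. This event depends on the list of arm $a$ only through its first $N$ entries. Hence $\mathbb P_a(\mathcal E_a)\le\mathbb P_0(\mathcal E_a)+0.1$, and
$$\frac1n\sum_a\mathbb P_a(\text{the output selects }a)\le\frac1n+\frac K{nN}+0.1.$$
If $K\le nN/4$, this is below $1/2$, contradicting the PAC property by B.2. Thus $K>nN/4$, which is at least a constant multiple of $SA\Gamma/(\epsilon^2D^3)$.

If $\Gamma$ is bounded by a constant, use the same tree with zero cost. Let ordinary arms reach a rewarding state with probability $1/2$, and the special arm with probability $1/2+2\epsilon$. Pinsker's inequality gives the claim of B.3 with $N=\Omega(\epsilon^{-2})$, and the counting is unchanged. ∎

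## Appendix C. Proof of Theorem 3

With many constraints, a vertex may split many states. We instead keep the repaired policy close to the empirical optimum and round at random.

### C.1 Selection and Repair

Put $k=\lceil H/\gamma\rceil$. For an assignment $\sigma$ on at most $k$ nodes, let $g^\sigma$ equal $-1$ on triples that contradict $\sigma$ and $0$ elsewhere. Let $G_0$ consist of $r$, all $-c_j$ and all $g^\sigma$. There are at most $(HSA+1)^{\min\{HS,k\}}$ such assignments, so $\log|G_0|\lesssim\min\{S,1/\gamma\}$.

Run Explore and build Model$(1+\log|G_0|)$. Let $\hat\pi\in\Pi$ maximize $\hat V^\pi_r$ subject to $\hat V^\pi_{c_j}\le\xi_j+\tau$ for all $j$. By (2), $\hat V^{\hat\pi}_r\ge\mathrm{OPT}-\tau$.

Let $G\subseteq G_0$ consist of $r$, all $-c_j$, and those $g^\sigma$ for which $\sigma$ agrees with $\hat\pi$. Set $y(g)=\hat V^{\hat\pi}_g$, so that $y(g^\sigma)=0$. Lemma 3, applied to the fixed family $G_0$ and the empty assignment, gives
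$$V^{*\emptyset}_{g_\lambda}\ge\hat V^{*\emptyset}_{g_\lambda}-\tilde O(\gamma)\ge\langle\lambda,y\rangle-\tilde O(\gamma).$$
So Lemma 4 applies to $\tilde d=\mathrm{Repair}(\emptyset,G,y)$. Write $o_h(s)=\tilde d_h(s)-\tilde d_h(s,\hat\pi_h(s))$ for the mass that deviates from $\hat\pi$. The targets for the functions $g^\sigma$ give
$$\max_{|T|\le k}\sum_{(h,s)\in T}o_h(s)\lesssim\gamma.\tag{9}$$

### C.2 Rounding

Call a node *light* if $0<\tilde d_h(s)\le\gamma$. At each light node, independently draw $\pi_h(s)$ from $\tilde d_h(s,\cdot)/\tilde d_h(s)$. Elsewhere put $\pi_h(s)=\hat\pi_h(s)$.

Fix $g\in\{r,c_1,\dots,c_J\}$. By (8), the difference $\langle g,\tilde d\rangle-V^\pi_g$ is within $\tilde O(\gamma)$ of the sum over nodes of
$$Z_{h,s}=\sum_a\tilde d_h(s,a)\big[Q^\pi_{h,g}(s,a)-Q^\pi_{h,g}(s,\pi_h(s))\big].$$
At most $k$ nodes have mass above $\gamma$, and each has $|Z_{h,s}|\le Ho_h(s)$. By (9), they contribute $\tilde O(\gamma)$.

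Reveal the light nodes in decreasing order of $h$. Since $Q^\pi_{h,g}$ depends only on later decisions, their $Z_{h,s}$ are martingale differences bounded by $H\gamma$. The action differs from $\hat\pi_h(s)$ with probability $o_h(s)/\tilde d_h(s)$, so the conditional variance is at most $H^2\tilde d_h(s)o_h(s)$.

On light nodes, the weights $\tilde d_h(s)/\gamma$ lie in $[0,1]$ and sum to at most $k$. They are thus a convex combination of indicators of sets of size at most $k$. By (9), the total variance is $\tilde O(\gamma^2)$.

Freedman's inequality and a union bound give $|\langle g,\tilde d\rangle-V^\pi_g|\lesssim\gamma$ for all $J+1$ functions. Choosing $\gamma$ as in Appendix A proves the PAC property. The number of episodes is $\tilde O(SA\min\{S,1/\gamma\}/\gamma^2)$. ∎

## Appendix D. Proofs of the Supporting Lemmas

We use the following multiplicative Chernoff bound. Let $X_i\in[0,b]$ be adapted, with sum $X$ and sum of conditional means $\bar X$. For $u\in(0,1]$, each of
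$$X\le(1+u)\bar X+2bx/u,\qquad\bar X\le(1+u)X+2bx/u\tag{10}$$
holds with probability at least $1-e^{-x}$.

### D.1 Proof of Lemma 1

Put $\omega_t^i=\omega_i\prod_{j=i+1}^t(1-\omega_j)$. These weights sum to one over $i\le t$. By Lemma 4.1 of Jin et al. (2018), $\omega_t^i\le2H/t$ and $\sum_{t\ge i}\omega_t^i=1+1/H$.

Let $Q^k,V^k$ be the tables at the start of episode $k$. Let $V^{\rm f}$ be the final table and $N$ the final counts, and put $w'=1/\max\{1,N\}$. If a triple was visited in episodes $k_1,\dots,k_t<k$ with $t\ge1$, then
$$Q^k_h(s,a)=\sum_{i\le t}\omega_t^i\Big[\big(1+\tfrac1H\big)V^{k_i}_{h+1}(s^{k_i}_{h+1})+\tfrac{5H^3\iota}i\Big].\tag{11}$$
Apply (10) with $b=2H^2/t$, $u=1/H$ and $x=\iota$, for every triple and every $t\le K_0$. Since the tables $V^k$ are nonincreasing in $k$, this gives
$$Q^k_h\ge w'_h+P_hV^{\rm f}_{h+1}.$$
The initialization gives the same inequality when $t=0$. Because $V^{\rm f}_h=\min_k\max_aQ^k_h$, backward induction yields $V^\pi_{w'}\le V^{\rm f}_1(s_1)$ for every $\pi$.

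Put $Z_h=\sum_kV^k_h(s^k_h)$, which is at most $\sum_kQ^k_h(s^k_h,a^k_h)$. Summing (11) gives
$$Z_h\le HSA+(1+1/H)^2Z_{h+1}+10H^3\iota SA(1+\log K_0).$$
Hence $K_0V^{\rm f}_1(s_1)\le Z_1\lesssim SA$, so $V^\pi_{w'}\lesssim\gamma^2$. Unseen triples have $w'=1$. Also, (10) gives $N\le2\rho+2\iota$, so $w\le4\iota w'$. This proves the first assertion.

In Model$(L)$, the count $n_h(s,a)$ is a sum of independent indicators with mean $R\rho_h(s,a)$. W.h.p., $n\ge R\rho/2\ge L\rho$ wherever $\rho\ge1$. Elsewhere $w=1$. This proves (1).

Let $W_h$ and $\hat W_h$ be the true and empirical optimal values for the reward $w$. Where $\rho\ge1$, (10) gives
$$\hat P_hW_{h+1}\le(1+1/H)P_hW_{h+1}+w_h/2.$$
We show by backward induction that $\hat W_h\le C_hW_h$, where $C_h=2H(1+1/H)^{H-h}$. An action with $\rho<1$ has empirical value at most $H\le C_hw_h$. Any other action has empirical value at most
$$w_h+C_{h+1}\big[(1+1/H)P_hW_{h+1}+w_h/2\big]\le C_h(w_h+P_hW_{h+1}).$$
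Thus $\hat W_1(s_1)\lesssim\gamma^2$. ∎

### D.2 Proof of Lemma 2

Condition on the later data and on the state-action pairs in the data of epoch $h$. The next states are then independent draws from $P_h$. Apply Bernstein's inequality to $f$ and (10) to $|f|$, with a union bound over $F_{h+1}$. With $q=\min\{1,L'/n_h(s,a)\}$, this gives
$$|(\hat P_h-P_h)f|\lesssim\sqrt{q\,\hat P_h|f|}+q.$$
Lemma 1 gives $\sum_{s,a}\hat d^\pi_h(s,a)q(s,a)\lesssim\theta$. Cauchy–Schwarz completes the proof. ∎

### D.3 Proof of Lemma 3

Condition as in D.2, and fix a triple with count $n\ge1$. The map $\phi(g)=\hat V^{*\sigma}_{h+1,g}$ is now fixed. It is bounded by $H$ and is $H$-Lipschitz in the supremum norm.

We use Maurey's sampling argument. Given $g=g_\lambda$, average $t_j=\lceil2\cdot4^j\log(4HSA)\rceil$ independent draws from $\lambda$. By Hoeffding's inequality and a union bound over triples, some such average $g^{(j)}$ is within $2^{-j}$ of $g$. There are at most $|G|^{t_j}$ possible averages.

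Expand $\phi(g)$ as $\phi(g^{(0)})$, plus the increments $\phi(g^{(j)})-\phi(g^{(j-1)})$ for $1\le j\le\lceil\log_4n\rceil$, plus a remainder of size at most $H/\sqrt n$. The $j$-th term is bounded by $3H2^{-j}$ and ranges over at most $|G|^{2t_j}$ functions. Hoeffding's inequality bounds its sampling error uniformly by $\tilde O(\sqrt{(1+\log|G|)/n})$.

There are $O(\ell)$ terms, and the total error never exceeds $2H$. By (1),
$$\beta_h:=\sup_g\big|(\hat P_h-P_h)\hat V^{*\sigma}_{h+1,g}\big|\lesssim\sqrt{w_h}.$$
For any policy $\pi$ following $\sigma$, telescoping gives
$$V^\pi_g-\hat V^{*\sigma}_g\le\sum_h\mathbb E_\pi\big[(P_h-\hat P_h)\hat V^{*\sigma}_{h+1,g}(s_h,a_h)\big],$$
with equality for the empirically optimal policy. The right side has absolute value at most $V^\pi_\beta\lesssim\gamma$. Applying this to the true and the empirical optimal policies proves both assertions. ∎

### D.4 Proof of Lemma 4

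By Lemma 3 and (3), the weighted Hedge loss in each episode has conditional mean at least $-\tilde O(\gamma)$. By Azuma's inequality, its average over the episodes is at least $-\tilde O(\gamma)$.

The average regret of Hedge is $\tilde O(\sqrt{\log|G|/K_1})=\tilde O(\gamma)$. Therefore every $g\in G$ has average loss $\langle g,\tilde d\rangle-y(g)\ge-\tilde O(\gamma)$.

Finally, apply Azuma's inequality to $\langle e,\tilde d-\bar d\rangle$ for each of the $2^{HSA}$ sign vectors $e$. A union bound gives $\|\tilde d-\bar d\|_1\lesssim\sqrt{SA/K_1}\le\gamma$. ∎
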